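\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\mathbf{x}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bm}{\mathbf{m}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bbeta}{\boldsymbol{\beta}}\newcommand{\bgamma}{\boldsymbol{\gamma}}
\renewcommand{\P}{\mathrm{P}}\newcommand{\EE}{\mathbb{E}}\newcommand{\sE}{\mathsf{E}}
\newcommand{\RR}{\mathbb{R}}\newcommand{\dd}{\,\mathrm{d}}\newcommand{\one}{\mathbf{1}}
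\newcommand{\cE}{\mathcal{E}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\bPhi}{\bar\Phi}

\title{Optimal normal approximation and high-dimensional confidence intervals for locally stable Gibbs point processes without mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs point processes with spatial covariates are usually fitted by pseudo-likelihood. Because of phase transitions, they need not be mixing, and the Hessian of the criterion need not obey a law of large numbers. We show that accurate inference requires neither property. Consider a finite range log-linear model observed in a cube $D$, with a fixed number of bounded covariates and polynomially bounded interaction statistics, none of them collinear. At every interior point of the locally stable parameter region, and under every Gibbs measure, the studentized estimator satisfies a Berry--Esseen bound of the optimal order $|D|^{-1/2}$ and a Cram\'er-type moderate deviation bound. Under a non-degeneracy condition, these bounds extend to summable infinite range repulsion and to suitably scaled infill regimes. With $p$ coefficients, $s$ of them non-zero, and an effective sample size $n$, we construct simultaneous confidence intervals that are valid when $s\log^C(np)=o(\sqrt n)$. Here the information matrices are assumed to be close to a well-conditioned pair, which may be random.
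\end{abstract}

\renewcommand{\abstractname}{R\'esum\'e}
\begin{abstract}
Pour des processus ponctuels de Gibbs log-lin\'eaires, r\'eguliers, localement stables et de port\'ee finie, nous obtenons une borne de Berry--Esseen d'ordre optimal et des d\'eviations mod\'er\'ees pour l'estimateur studentis\'e du maximum de pseudo-vraisemblance, sans hypoth\`ese de m\'elange ni d'unicit\'e. Sous des conditions de parcimonie et de bon conditionnement, la m\'ethode fournit des intervalles de confiance simultan\'es en grande dimension.
\end{abstract}

\section{Introduction}

Gibbs point processes describe patterns of interacting points, such as trees competing in a forest. Their Papangelou conditional intensity is commonly taken to be log-linear in spatial covariates and interaction statistics. It is fitted by pseudo-likelihood, with a penalty when the covariates are numerous. Coeurjolly, Ba and Choiruddin (2023) study this methodology in a framework where the mean number $\mu$ of points diverges, whether or not the window grows. They prove consistency and sparsity of the adaptive lasso with $p$ covariates under high-level conditions. These include $p^4/\mu\to0$ and a law of large numbers for the Hessian (their condition $\mathcal C$.4). In increasing domains, Ba and Coeurjolly (2023) also obtain asymptotic normality, with finitely many non-zero coefficients and non-degenerate information matrices.

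A user of these models needs confidence intervals and $p$-values, and needs to know how accurate they are. With many covariates, the accuracy must extend far into the tails. The obstacle is phase transition. Correlations may decay slowly or not at all, and the Hessian may remain random in the limit. That a central limit theorem can survive was shown by Jensen and K\"unsch (1994) and, with a random normalization on lattices, by Comets and Jan\v zura (1998); see also Coeurjolly and Lavancier (2017) and Deb (2025). These results give no rate. The quantitative results for Gibbs point processes that we know of give a small error when the process is dilute or weakly interacting (Xia and Yukich, 2015; Torrisi, 2017; Hirsch, Otto and Svane, 2023, 2026).

This paper shows that, after studentization, phase transitions do not affect the order of the error.
\begin{itemize}
\item For finite range, locally stable models with fixed $p$, under the elementary condition (H.3) below, the normal approximation has relative error $O\{(1+t^3)/\sqrt{|D|}\}$ for thresholds $t$ up to a small power of the volume $|D|$ (Theorem~\ref{thm:main}). This is the order known for independent observations (Jing, Shao and Wang, 2003). It holds for every Gibbs measure, including at coexistence and at critical points. Non-degeneracy of the information matrices is proved, not assumed.
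\item If non-degeneracy is assumed, the same bound holds whenever the total influence of one point on the others is bounded, however large the bound (Theorem~\ref{thm:gen}). This covers models that have no useful Markov property.
\item For sparse models, in which $\log p$ may be a small power of the sample size, a debiased lasso gives simultaneous confidence intervals (Theorem~\ref{thm:high}). We assume a conditioning property of the information matrices, but not that they converge.
\end{itemize}

All three results come from one fact, Proposition~\ref{prop}: the score is nearly Gaussian along any normalized direction \emph{chosen from the same data}, provided that adding one point barely changes the direction. Its proof combines Stein's method with integration by parts for the conditional intensity, as in Torrisi (2017), and with a recursive tail estimate in the spirit of Chen, Fang and Shao (2013). Debiasing is due to Zhang and Zhang (2014), van de Geer et al.\ (2014) and Javanmard and Montanari (2014); Miles and Bhattacharya (2026) consider dependent binary responses. For independent data, Chen, Syrgkanis and Austern (2022) use stability in place of sample splitting.

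Section~\ref{sec:spp} presents the models. Sections~\ref{sec:low} and~\ref{sec:high} treat low and high dimension. Proofs are in the appendices.

\section{Gibbs point processes}\label{sec:spp}

\subsection{Notation and innovations}

Let $\bX$ be a simple point process on $S\subseteq\RR^d$ with Papangelou conditional intensity $\lambda$. This means that the Georgii--Nguyen--Zessin (GNZ) formula
\[
\EE\sum_{u\in\bX}g(u,\bX\setminus u)=\EE\int_S g(u,\bX)\lambda(u,\bX)\dd u
\]
holds for all measurable $g\ge0$; see Dereudre (2019). The function $\lambda$ need not determine the law of $\bX$. If $\lambda\le\bar\lambda$, the process is called locally stable. In any bounded set, and conditionally on the outside, it is then stochastically dominated by a Poisson process of intensity $\bar\lambda$ (Georgii and K\"uneth, 1997).

We observe $\bX$ in a bounded window $W$ and fit the model in $D\subseteq W$. All statistics are functions of $\bX\cap W$. Write $\nabla_uF(\bx)=F(\bx\cup u)-F(\bx)$. The innovation of a function $g$ is
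\[
\cI(g)=\sum_{u\in\bX\cap D}g(u,\bX\setminus u)-\int_Dg(u,\bX)\lambda(u,\bX)\dd u .
\]
We often omit the arguments $(u,\bX)$. The GNZ formula and a direct computation give, whenever the terms are integrable,
\begin{align}
\EE\{F\,\cI(g)\}&=\EE\int_D g\,\lambda\,\nabla_uF\dd u,\label{eq:dual}\\
\nabla_u\cI(g)&=\one_D(u)g(u,\bX)+\sum_{v\in\bX\cap D}\nabla_ug(v,\bX\setminus v)-\int_D\nabla_u(g\lambda)(v,\bX)\dd v.\label{eq:diff}
\end{align}
The symbol $\|\cdot\|_\infty$ denotes the largest absolute entry of a vector or matrix, $\|\cdot\|$ the Euclidean norm, and $\Phi=1-\bPhi$ the standard normal distribution function.

\subsection{Inhomogeneous parametric models}

For a known offset $b\ge0$ and a vector $\bz(u,\bx)\in\RR^p$ of covariates and interaction statistics, let
\[
\lambda_{\bbeta}(u,\bx)=b(u,\bx)\exp\{\bbeta^\top\bz(u,\bx)\}.
\]
Fix $K\ge1$. We use the following conditions.
\begin{enumerate}
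\item[(H.1)] $\lambda\le\bar\lambda$, and $\lambda(u,\bx)=\lambda_{\bbeta_0}(u,\bx\cap W)$ for $u\in D$.
\item[(H.2)] $W$ is partitioned into $n$ cells of volume at most $1/\bar\lambda$. There is a symmetric $n\times n$ matrix $J$, with entries in $[0,1]$ and row sums at most $K$, for which the following holds. Identify a point with its cell when it is used as an index, and put $M_u(\bx)=1+\sum_{v\in\bx}J_{uv}$. Then $g=\lambda/\bar\lambda$ and each component $g$ of $\bz$ satisfy, for $u\in D$, $v,w\in W$ and finite $\bx\subset W$,
\begin{equation}\label{eq:reg}
|g(u,\bx)|\le KM_u^K,\quad|\nabla_vg(u,\bx)|\le KJ_{uv}M_u^K,\quad|\nabla_v\nabla_wg(u,\bx)|\le KJ_{uv}J_{uw}M_u^K .
\end{equation}
\end{enumerate}
The number $n$ is our effective sample size. It is at least the mean number of observed points, and it is of order $\bar\lambda|W|$ in the examples. The matrix $J$ measures the influence of one location on another. Since $K$ is arbitrary, (H.2) is not a weak dependence condition.

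\subsection{Classes of models}

In these examples the covariates are bounded, $W$ is a cube, and the cells are congruent cubes with volume of order $1/\bar\lambda$.

\emph{Finite range.} Suppose that $\lambda$ and $\bz$ depend only on the points within distance $R$ of $u$, that $D=W\ominus R$ is the eroded window, and that $\bar\lambda R^d$ is bounded. Take $J_{ij}=1$ for cells at distance at most $R$, and $J_{ij}=0$ otherwise. Then (H.2) holds as soon as $\bz$ grows at most polynomially in the number of neighbors. The Strauss, piecewise Strauss, Geyer and area-interaction models are of this kind.

\emph{Infinite range and infill.} Let $S=W=D$ and let $b$ be constant. Consider the statistic $\sum_{v\in\bx}\phi(\|u-v\|)$ with a bounded non-positive coefficient, where $\phi$ is non-increasing with values in $[0,1]$. Take for $J_{ij}$ the value of $\phi$ at the distance between the two cells. Then (H.2) holds when $\bar\lambda\int\phi(\|u\|)\dd u$ is bounded. This includes every integrable tail. It also includes the Strauss model in a fixed window with a fixed range, when $\bar\lambda\to\infty$ and $\phi=\bar\lambda^{-1}\one_{[0,R]}$.

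\section{Statistical inference for a low-dimensional conditional intensity}\label{sec:low}

\subsection{Pseudo-likelihood and studentization}

Up to a constant, the log-pseudo-likelihood is
\[
\ell(\bbeta)=\sum_{u\in\bX\cap D}\bbeta^\top\bz(u,\bX\setminus u)-\int_D\lambda_{\bbeta}(u,\bX)\dd u .
\]
Let $\bU(\bbeta)$ be its gradient, and define the information matrices
\[
\bH(\bbeta)=\frac1n\int_D\bz\bz^\top\lambda_{\bbeta}\dd u,\qquad
\bV(\bbeta)=\frac1{2n}\int_D\big\{\bz\,\nabla_u\bU(\bbeta)^\top+\nabla_u\bU(\bbeta)\,\bz^\top\big\}\lambda_{\bbeta}\dd u .
\]
Both can be computed from the data. When the argument is omitted, it is $\bbeta_0$. Thus $\bU=\cI(\bz)$, and by \eqref{eq:dual} $n\bV$ is unbiased for the variance of $\bU$. It is a variant of the estimator of Coeurjolly and Rubak (2013).

Let $\hat\bbeta$ maximize $\ell$, and put $\hat\bH=\bH(\hat\bbeta)$ and $\hat\bV=\bV(\hat\bbeta)$. For a unit vector $\be$, define
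\[
T_{\be}=\frac{\sqrt n\,\be^\top(\hat\bbeta-\bbeta_0)}{\hat\sigma},\qquad\hat\sigma^2=\be^\top\hat\bH^{-1}\hat\bV\hat\bH^{-1}\be,
\]
with $T_{\be}=0$ when this is undefined. This statistic does not depend on $n$ or on the cells.

\subsection{Accuracy of the normal approximation}

The next condition describes the usual increasing domain setting.
\begin{enumerate}
\item[(H.3)] $S=\RR^d$, $W$ is a cube, $D=W\ominus R$, $|D|\ge1$ and $b\equiv1$. The vector $\bz(u,\bx)$ consists of covariates $\bz_0(u)$ and interaction statistics $\bs(u,\bx)$, where:
\begin{itemize}
\item $\|\bz_0(u)\|\le K$ for all $u$, and $|D|^{-1}\int_D\bz_0\bz_0^\top\dd u\succeq\bI/K$;
\item $\bs(u,\bx)=\nabla_u\mathbf S(\bx)$ for a translation invariant statistic $\mathbf S$ of finite configurations; it depends only on $\bx\cap B(u,R)$ and is bounded by a polynomial in the size of this set;
\item $\bs(0,\Pi)$ has a non-singular covariance matrix when $\Pi$ is a homogeneous Poisson process;
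\item $\lambda_{\bbeta}\le\bar\lambda$ whenever $\|\bbeta-\bbeta_0\|\le1/K$.
\end{itemize}
\end{enumerate}
No part of (H.3) involves the law of $\bX$. With such covariates, it holds for the Strauss model with any negative interaction coefficient, and for the Geyer and area-interaction models with any coefficient.

\begin{theorem}\label{thm:main}
Assume (H.3). There are $c,C>0$, depending only on $d,p,R,K,\bar\lambda,\bs$ and $\bbeta_0$, such that the following holds for every point process with conditional intensity $\lambda_{\bbeta_0}$ and every unit vector $\be$.
\begin{enumerate}
\item[(i)] Berry--Esseen bound: $\displaystyle\sup_{t\in\RR}|\P(T_{\be}\le t)-\Phi(t)|\le C|D|^{-1/2}$.
\item[(ii)] Moderate deviations: $\displaystyle\Big|\frac{\P(T_{\be}>t)}{\bPhi(t)}-1\Big|\le C\,\frac{1+t^3}{\sqrt{|D|}}$ for $0\le t\le|D|^c$.
\end{enumerate}
\end{theorem}

The order in (i) cannot be improved. For a homogeneous Poisson process, $T_{\be}$ is a function of the number of points, so it has an atom of order $|D|^{-1/2}$. We do not claim the classical exponent $c=1/6$ in (ii).

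The theorem applies in situations where the law of large numbers for $\bH$ is false. For $d\ge2$ and suitable parameters, the area-interaction model has two ergodic Gibbs measures with different intensities (Ruelle, 1971; see Dereudre, 2019). Under a mixture of the two, the ergodic theorem shows that $|D|^{-1}\int_D\lambda\dd u$ has a non-constant limit. Up to normalization, this is the intercept entry of $\bH$.

Theorem~\ref{thm:main} is deduced from a bound that does not refer to any asymptotic regime.

\begin{theorem}\label{thm:gen}
Assume (H.1)--(H.2), and let $\mathcal D=\{\bH\succeq\bI/K,\ \bV\succeq\bI/K\}$. There are $c,C>0$, depending only on $K$ and $p$, such that for every unit vector $\be$ and every $t\ge0$,
\[
|\P(T_{\be}>t)-\bPhi(t)|\le C\Big\{\frac{1+t^3}{\sqrt n}\,\bPhi(t)+e^{-n^c}+n\P(\mathcal D^c)\Big\}.
\]
\end{theorem}

Under (H.3) we prove that the last term is negligible. In the infinite range and infill examples, its smallness remains an assumption.

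\section{Inference for a sparse conditional intensity}\label{sec:high}

\subsection{Setting and additional notation}

Now $p\ge3$ may be much larger than $n$, and $\bbeta_0$ has at most $s\ge1$ non-zero entries. Put $L=\log(np)$. In this section $\hat\bbeta$ is any maximizer of
\[
n^{-1}\ell(\bbeta)-\tau\|\bbeta\|_1,
\]
and again $\hat\bH=\bH(\hat\bbeta)$ and $\hat\bV=\bV(\hat\bbeta)$.

To remove the bias of $\hat\bbeta$ we need an approximate inverse of $\hat\bH$. The usual arguments require this inverse either to have a deterministic limit or to be independent of the noise. Neither is available here, so we choose an inverse that is stable under the addition of a point. Let $r=1+1/\log p$ and $\eta>0$, and let $\be_j$ be the $j$th basis vector. For a positive semi-definite matrix $\bA$, define
\begin{equation}\label{eq:m}
\bm_j(\bA)=\arg\min_{\bm\in\RR^p}\Big\{\frac12\bm^\top\bA\bm-\be_j^\top\bm+\frac\eta2\|\bm\|_r^2\Big\}.
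\end{equation}
Exponents this close to one were used by Koltchinskii (2009). That strong convexity gives stability goes back to Bousquet and Elisseeff (2002). With $\hat\bm_j=\bm_j(\hat\bH)$, put
\[
\tilde\beta_j=\hat\beta_j+\frac1n\hat\bm_j^\top\bU(\hat\bbeta),\qquad\hat\sigma_j^2=\hat\bm_j^\top\hat\bV\hat\bm_j,\qquad T_j=\frac{\sqrt n(\tilde\beta_j-\beta_{0,j})}{\hat\sigma_j},
\]
with $T_j=+\infty$ when this is undefined.

Let $\mathcal M$ be the set of pairs $(\bH^*,\bV^*)$ of symmetric matrices such that $\bH^*$ is positive definite, each row of its inverse has $\ell^1$ norm at most $K$, and $\bV^*\succeq\bH^*/K$. Define
\[
\varrho=\inf_{(\bH^*,\bV^*)\in\mathcal M}\max\{\|\bH-\bH^*\|_\infty,\|\bV-\bV^*\|_\infty\}.
\]
The requirement that $\varrho$ be small replaces the law of large numbers. The nearby pair may depend on the data in any way, for example through the phase. The inverse of $\bH^*$ need not have any zero entry.

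\subsection{Simultaneous confidence intervals}

\begin{theorem}\label{thm:high}
Assume (H.1)--(H.2). There are $C_0,C_1$, depending only on $K$, with the following property. Suppose that $\tau$, which may be random, lies in $[C_0\sqrt{L/n},\,C_0L/\sqrt n]$, and that $\eta$ is deterministic with
\[
\varepsilon:=C_1L^{C_1}\Big(s\eta+\frac1{\eta\sqrt n}\Big)\le1 .
\]
\begin{enumerate}
\item[(i)] Normality: for every $j$, $\sup_t|\P(T_j\le t)-\Phi(t)|\le\varepsilon+\P(\varrho>\eta)$.
\item[(ii)] Tails: for every $j$ and $0\le t\le2\sqrt L$, $\P(|T_j|>t,\ \varrho\le\eta)\le2(1+\varepsilon)\bPhi(t)$.
\item[(iii)] Coverage: for $1/n\le\alpha\le1$ and $t_\alpha=\bPhi^{-1}(\alpha/2p)$,
\[
\P\big(|\tilde\beta_j-\beta_{0,j}|\le t_\alpha\hat\sigma_j/\sqrt n\ \text{ for all }j\big)\ge1-\alpha(1+\varepsilon)-\P(\varrho>\eta).
\]
\end{enumerate}
\end{theorem}

With $\eta=s^{-1/2}n^{-1/4}$, we have $\varepsilon\to0$ as soon as $sL^{2C_1}=o(\sqrt n)$. Up to logarithms, this is the usual sparsity requirement for the debiased lasso in linear regression. No lower bound on the non-zero coefficients is needed. The proof shows that $\max_j\hat\sigma_j$ is bounded with high probability on $\{\varrho\le\eta\}$, so the intervals have length $O(\sqrt{L/n})$.

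We do not have a general criterion for $\varrho$ to be small, but here is a case where it can be checked under every Gibbs measure. Start from a model satisfying (H.3). Add inactive covariates, each constant on the cells, whose values are independent uniform signs, independent of $\bX$. If $\log p\le n^c$ and $K$ is large enough, then $\P(\varrho>C\sqrt{L/n})\to0$; see the end of Appendix~\ref{app:high}.

\subsection{Numerical considerations}

By \eqref{eq:diff}, $\hat\bV$ consists of single and double sums or integrals. For a finite range model, only pairs at distance at most $R$ contribute. Each program \eqref{eq:m} is unconstrained, differentiable and strongly convex. No simulation of the Gibbs process is needed. Our bounds concern exact integrals and do not include quadrature error. The constants are not explicit, so they do not provide a practical rule for choosing $\tau$ and $\eta$.

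\appendix

\section{Preliminary bounds}

We assume (H.1)--(H.2). Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line.

Let $\nu_i(\bx)$ be one plus the number of points in cell $i$. An \emph{envelope} is a family $B_i(\bx)=\sum_jA_{ij}\nu_j(\bx)^k$, where $1\le k\le C$ and $A$ is a deterministic non-negative matrix with row and column sums at most $C$. Envelopes are increasing in $\bx$. Put $Z(\bx)=K\max_u\{M_u(\bx)+2\}^K$.

\begin{lemma}\label{lem:calc}
There is an envelope $B$, with $B_i\ge\nu_i$ and $\max_iB_i\ge Z$, such that the following holds for every $\bx$, every $u\in D$, and all $\bbeta,\bbeta'$ within $\ell^1$ distance $1/Z(\bx)$ of $\bbeta_0$. With $\bar B=n^{-1}\sum_iB_i$,
\begin{gather*}
\|\bz(u,\bx)\|_\infty+\|\nabla_u\bU(\bbeta)\|_\infty+n\|\nabla_u\bH(\bbeta)\|_\infty+n\|\nabla_u\bV(\bbeta)\|_\infty\le B_u,\\
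\|\bH(\bbeta)\|_\infty+\|\bV(\bbeta)\|_\infty\le\bar B,\\
\|\bH(\bbeta)-\bH(\bbeta')\|_\infty+\|\bV(\bbeta)-\bV(\bbeta')\|_\infty\le\bar B\|\bbeta-\bbeta'\|_1 .
\end{gather*}
\end{lemma}

\begin{proof}
In this proof $B$ may change from line to line. By the Cauchy--Schwarz inequality, $B_i^2\le C\sum_jA_{ij}\nu_j^{2k}$. Hence sums, products and fixed powers of envelopes are bounded by envelopes. The same is true of $\nu_u$, $M_u$, $B_u(\bx\cup v\cup w)$ and
\[
\sum_{v\in\bx}J_{uv}B_v+\bar\lambda\int_WJ_{uv}B_v\dd v\le\sum_iJ_{ui}\nu_iB_i .
\]
Call $g$ regular if it satisfies \eqref{eq:reg} with $C$ in place of $K$. The product rule $\nabla_v(gg')=(\nabla_vg)\,g'(\bx\cup v)+g\nabla_vg'$ shows that products of regular functions are regular. For regular $g$, formula \eqref{eq:diff} and its difference give
\[
|\nabla_u\cI(g)|\le B_u,\qquad|\nabla_w\nabla_u\cI(g)|\le J_{uw}(B_u+B_w)+\sum_iJ_{ui}J_{wi}B_i .
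\]
Let $g,g'$ be regular, and let $F$ be $\int_Dg\lambda\dd u$ or $\int_Dg'\lambda\nabla_u\cI(g)\dd u$. The product rule and the preceding bounds give $|F|\le\sum_iB_i$ and $|\nabla_wF|\le B_w$. This proves the first two claims at $\bbeta_0$.

The computation is deterministic, and it involves only subsets of $\bx$ with at most two points added. On these configurations $|(\bbeta-\bbeta_0)^\top\bz|\le1$. By the mean value theorem, $\exp\{(\bbeta-\bbeta_0)^\top\bz\}$ satisfies the regularity inequalities there, and hence so does $\lambda_{\bbeta}/\bar\lambda$. The first two claims therefore hold at $\bbeta$.

Finally, $\partial_{\bbeta}\nabla_u\bU=-n\nabla_u\bH$. So each partial derivative of an entry of $n\bH$ or $n\bV$ is the integral against $\bar\lambda\dd u$ of a function bounded by an envelope. This gives the third claim.
\end{proof}

From now on $B$ is the envelope of Lemma~\ref{lem:calc}.

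\begin{lemma}\label{lem:mom}
For integers $1\le k\le n^c$, we have $\|\sum_iB_i^5\|_{L^k}\le Cn$ and $\max_j\|U_j\|_{L^{2k}}\le C\sqrt{kn}$.
\end{lemma}

\begin{proof}
Consider at most $Cn$ independent variables $Y_i$ with $\|Y_i\|_{L^k}\le(Ck)^C$ for all $k$. The Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:MZ}
\Big\|\sum_i(Y_i-\EE Y_i)\Big\|_{L^k}\le C\sqrt{kn}\,(Ck)^C\le Cn^{3/4}\qquad(k\le n^c).
\end{equation}
We have $\sum_iB_i^5\le C\sum_i\nu_i^C$, and the $\nu_i-1$ are jointly dominated by independent Poisson variables of mean one. This proves the first bound.

For the second we follow Chatterjee (2007). Apply \eqref{eq:dual} with $F=U_j^{2k-1}$, and then apply the GNZ formula to the term evaluated at $\bX\cup u$:
\[
\EE U_j^{2k}\le2k\,\EE\int_DB_u^2\{U_j(\bX)^{2k-2}+U_j(\bX\cup u)^{2k-2}\}\lambda\dd u\le2k\,\EE\Big(U_j^{2k-2}\sum_i\nu_iB_i^2\Big).
\]
H\"older's inequality gives $\|U_j\|_{L^{2k}}^2\le2k\|\sum_iB_i^3\|_{L^k}$.
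\end{proof}

By Markov's inequality, for a suitable $C$,
\begin{equation}\label{eq:G}
\cG=\Big\{\bx:\sum_iB_i^5\le Cn\Big\}\quad\text{satisfies}\quad\P(\cG^c)\le Ce^{-n^c}.
\end{equation}
On $\cG$ we have $\bar B\le C$ and $\max_iB_i\le Cn^{1/5}$, and there are at most $Cn$ points.

\section{The score along a direction chosen from the data}

\begin{proposition}\label{prop}
Let $\cE\subseteq\cG$, $\ba:\cE\to\RR^p$ and $\chi$ be measurable, where $\chi$ is a function of the configuration with values in $(0,1]$. Suppose that, for some $A,\Lambda\ge1$ and all $u\in D$:
\begin{enumerate}
\item[(a)] on $\cE$, $\|\ba\|_1\le A$, $\Lambda\|\bU\|_\infty\le n$ and $|\ba^\top\bV\ba-1|\le\Lambda\|\bU\|_\infty/n$;
\item[(b)] $\|\nabla_u\ba(\bx)\|_1\le\Lambda B_u(\bx)/n$ when both $\bx$ and $\bx\cup u$ belong to $\cE$;
\item[(c)] $|\nabla_u\log\chi(\bx)|\le\Lambda/n$ when at least one of them belongs to $\cE$.
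\end{enumerate}
Put $T=n^{-1/2}\ba^\top\bU$ and $\delta=\Lambda\sqrt{\log(2p)/n}$. There are $c,C>0$, depending only on $K$ and $A$, with the following property. If $t_0\ge1$, $t_0^2\log(2p)\le n^c$ and $\delta t_0^3\le c$, then for all $t\in\RR$,
\[
\big|\EE\big[\chi\one_{\cE}\{\one(T>t)-\bPhi(t)\}\big]\big|\le C\omega(t),
\]
where $\omega(t)=\delta(1+|t|)^3\bPhi(|t|)+\pi$ and $\pi=\bPhi(t_0)+n\EE(\chi\one_{\cE^c})$.
\end{proposition}

\begin{proof}
Write $\sE(\cdot)=\EE(\chi\one_{\cE}\,\cdot)$. Taking $c$ small forces $n$ to be large, and it gives $\Lambda\le\sqrt n$ and $t_0\le n^{1/6}$.

\emph{Step 1: a Stein identity.} For $\bx\in\cE$, let $D_{\bx}=\{u\in D:\bx\cup u\in\cE\}$. By (c), the GNZ formula, and the bound on the number of points in $\cG$,
\begin{equation}\label{eq:exit}
\sE\int_{D\setminus D_{\bX}}\lambda\dd u\le C\,\EE\Big\{\chi\one_{\cE^c}\sum_{u\in\bX\cap D}\one(\bX\setminus u\in\cE)\Big\}\le C\pi .
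\end{equation}
On $\cE$ put $g_u=n^{-1/2}\ba^\top\bz(u,\bx)$. For $u\in D_{\bx}$ put $q_u=n^{-1/2}\chi^{-1}\bz(u,\bx)^\top\nabla_u(\chi\ba)$ and
\begin{equation}\label{eq:Delta}
\Delta_u=\nabla_uT=n^{-1/2}\big\{\ba^\top\nabla_u\bU+(\nabla_u\ba)^\top\bU(\bx\cup u)\big\}.
\end{equation}
By (a)--(c), $|g_u|+|\Delta_u|\le CB_u/\sqrt n\le1/t_0$ and $|q_u|\le C\Lambda B_u^2n^{-3/2}$. In the rest of the proof, an integral without limits is over $D_{\bx}$ and against $\lambda\dd u$. Since $\cE\subseteq\cG$,
\begin{equation}\label{eq:three}
\int|g_u|\Delta_u^2\le C\delta,\qquad\int|g_u|\Delta_u^4\le C\delta^3,\qquad\int|q_u|\le C\delta .
\end{equation}

Let $f$ be bounded. Apply \eqref{eq:dual} to each coordinate of $F=n^{-1/2}\chi\one_{\cE}\,\ba f(T)$ and sum. This gives
\begin{equation}\label{eq:stein}
\sE\{Tf(T)\}=\sE\int g_u\{f(T+\Delta_u)-f(T)\}+\sE\int q_uf(T+\Delta_u)+O(\pi\sup|f|).
\end{equation}
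The remainder comes from the pairs $(\bX,\bX\cup u)$ with exactly one member in $\cE$. If that member is $\bX$, it is bounded by \eqref{eq:exit}. If it is $\bX\cup u$, then by (c) and the monotonicity of $B$ the integrand is at most $C\chi(\bX)\one_{\cE^c}(\bX)\sup|f|$, while $\int_D\lambda\dd u\le n$.

\emph{Step 2: the linear term.} Let $\Gamma=\int g_u\Delta_u$ and $Y=\|\bU\|_\infty/\sqrt n$. If it were integrated over all of $D$, the first term of \eqref{eq:Delta} would contribute exactly $\ba^\top\bV\ba$ to $\Gamma$. By (b), the second contributes at most $C\Lambda n^{-2}\sum_iB_i^2(\|\bU\|_\infty+B_i)$. Hence, by (a),
\[
|\Gamma-1|\le C\Lambda(1+Y)/\sqrt n+\int_{D\setminus D_{\bX}}\lambda\dd u .
\]
Fix $t\in[0,t_0]$ and let $k=\lceil(1+t)^2\log(2p)\rceil$. Lemma~\ref{lem:mom} gives $\|Y\|_{L^{2k}}\le Cp^{1/2k}\sqrt k\le C\sqrt k$. Therefore $\EE(Y-C\sqrt k)_+\le Ce^{-k}\le C\bPhi(t)$. Together with \eqref{eq:exit}, this gives
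\begin{equation}\label{eq:Gamma}
\sE\{|\Gamma-1|-C\delta(1+t)\}_+\le C\omega(t).
\end{equation}

\emph{Step 3: test functions.} Let $h=M\delta$, where $M\ge1$ will be fixed below. We shall choose $c$ so that $h\le1/t_0$. The function
\[
f_y(w)=\Phi(w\wedge y)\,\bPhi(w\vee y)/\Phi'(w)
\]
solves $wf_y-f_y'=\one(w>y)-\bPhi(y)$. Let $f$ and $\zeta$ be the averages of $f_y$ and of $\one(\cdot>y)-\bPhi(y)$ over $y\in[t-h,t]$, or over $y\in[t,t+h]$. Then $wf-f'=\zeta$.

Put $G(w)=\min\{1,\bPhi(t)/\bPhi(w)\}$. Since $\log G$ is $Ct_0$-Lipschitz, a shift of size at most $1/t_0$ changes $G$ by a bounded factor. For $w\ge-1$, the Mills ratio $m=\bPhi/\Phi'$ satisfies $m(w)\asymp(1+|w|)^{-1}$ and $0\le(1+w^2)m(w)-w\le C$. Moreover, $f_y(w)=\bPhi(y)m(-w)$ for $w\le y$, and $f_y(w)=\Phi(y)m(w)$ for $w\ge y$. Treating the ranges $w\le0\wedge y$, $0\le w\le y$ and $w\ge y$ separately, we obtain
\[
(1+|w|)f_y\le CG,\qquad|(wf_y)'|\le C(1+t)G .
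\]
Consequently, almost everywhere,
\begin{equation}\label{eq:f}
|f|+|f'|\le CG,\qquad|f''(w)|\le C(1+t)G(w)+h^{-1}\one(|w-t|\le h).
\end{equation}
Expand \eqref{eq:stein} by Taylor's formula and use \eqref{eq:three}, \eqref{eq:Gamma} and \eqref{eq:f}. The result is
\begin{equation}\label{eq:zeta}
|\sE\zeta(T)|\le C\omega(t)+C\delta(1+t)\,\sE G(T)+\frac1h\,\sE\int|g_u|\Delta_u^2\,\one(|T-t|\le h+|\Delta_u|).
\end{equation}

\emph{Step 4: closing the estimate.} Let
\[
\kappa=\sup_{w\in\RR}\frac{|\sE\{\one(T>w)-\bPhi(w)\}|}{\omega(w)},
\]
which is finite because $\pi>0$. We bound the last two terms of \eqref{eq:zeta} in terms of $\kappa$.

On $[0,t]$ we have $G'(w)\le C(1+t)\bPhi(t)/\bPhi(w)$, and $\int_0^tG'(w)\dd w\le1$. Hence
\[
\sE G(T)\le G(0)+\int_0^tG'(w)\{\bPhi(w)+\kappa\omega(w)\}\dd w\le C(1+t)^2\{\bPhi(t)+\kappa\omega(t)\}.
\]
The middle term of \eqref{eq:zeta} is therefore at most $C(1+\kappa\delta t_0^3)\omega(t)$.

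If $lh\le|T-t|<(l+1)h$ for an integer $l\ge0$, the last integral in \eqref{eq:zeta} is at most $C\delta/(1+l)^2$, by \eqref{eq:three}. It vanishes if $lh>2/t_0$. Every interval $I\subset[t-3/t_0,t+3/t_0]$ of length $h$ satisfies
\[
\sE\one(T\in I)\le Ch\Phi'(t)+C\kappa\omega(t).
\]
Sum over $l$ and use $\delta\Phi'(t)\le C\omega(t)$. The last term of \eqref{eq:zeta} is then at most $C(1+\kappa/M)\omega(t)$.

The two choices of $\zeta$ bound $\one(\cdot>t)-\bPhi(t)$ from above and from below, up to $Ch\Phi'(t)$. We have thus shown that, for $0\le t\le t_0$,
\begin{equation}\label{eq:close}
|\sE\{\one(T>t)-\bPhi(t)\}|\le C\{M+\kappa(M^{-1}+\delta t_0^3)\}\,\omega(t),
\end{equation}
with $C$ independent of $M$. For $t>t_0$, the left side is at most its value at $t_0$ plus $2\bPhi(t_0)$, and $\omega(t_0)\le2\pi$. So \eqref{eq:close} holds for all $t\ge0$. Replacing $\ba$ by $-\ba$ preserves the hypotheses and, by continuity of $\omega$ and $\bPhi$, the value of $\kappa$. So \eqref{eq:close} holds on $\RR$. Choose $M$ large and then $c$ small. We obtain $\kappa\le CM+\kappa/2$, which proves the proposition.
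\end{proof}

\section{Proof of Theorem~\ref{thm:gen}}

Here the constants may also depend on $p$, and we may assume that $n$ is large. Let
\[
\cE=\cG\cap\mathcal D\cap\{\|\bU\|_\infty\le n^{3/5}\}.
\]
By Lemma~\ref{lem:mom} and \eqref{eq:G}, $\P(\cE^c)\le Ce^{-n^c}+\P(\mathcal D^c)$.

On $\cE$ we have $Z\le Cn^{1/5}$, so Lemma~\ref{lem:calc} applies throughout the ball $\|\bbeta-\bbeta_0\|\le n^{-1/3}$. On this ball $\bH(\cdot)$ and $\bV(\cdot)$ are bounded, $C$-Lipschitz and at least $\bI/(2K)$. Since $\ell$ is concave with Hessian $-n\bH(\cdot)$, it has a unique maximizer, and
\begin{equation}\label{eq:cons}
\|\hat\bbeta-\bbeta_0\|\le C\|\bU\|_\infty/n\le Cn^{-2/5}.
\end{equation}
Let $\bar\bH=\int_0^1\bH\{\bbeta_0+y(\hat\bbeta-\bbeta_0)\}\dd y$. Then $\bU=n\bar\bH(\hat\bbeta-\bbeta_0)$, so we have the exact representation
\[
T_{\be}=n^{-1/2}\ba^\top\bU,\qquad\ba=\bar\bH^{-1}\be/\hat\sigma .
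\]
Condition (a) of Proposition~\ref{prop} holds with $A,\Lambda\le C$, by \eqref{eq:cons} and the Lipschitz bounds.

Suppose that $\bx$ and $\bx\cup u$ both belong to $\cE$. The score of $\bx\cup u$ at $\hat\bbeta(\bx)$ has norm at most $CB_u$, because the score of $\bx$ vanishes there. Strong concavity gives $\|\nabla_u\hat\bbeta\|\le CB_u/n$. By Lemma~\ref{lem:calc}, the matrices $\bar\bH$, $\hat\bH$ and $\hat\bV$ also change by at most $CB_u/n$. Their eigenvalues lie in $[c,C]$, so (b) follows.

Proposition~\ref{prop}, with $\chi\equiv1$ and $t_0$ a small power of $n$, now gives the theorem.\qed

\section{Proof of Theorem~\ref{thm:main}}

Here the constants may depend on the quantities listed in the theorem. Condition (H.3) implies (H.1)--(H.2), with $n\asymp|D|$ and a larger $K$. We may assume that $n$ is large. It remains to prove non-degeneracy.

\begin{lemma}\label{lem:nd}
Assume (H.3). Let $g=\bm^\top\bz$ for a unit vector $\bm$, or let $g$ be a measurable function of $u$ alone with values $\pm1$. Then, with probability at least $1-Ce^{-n^c}$,
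\[
\int_Dg^2\lambda\dd u\ge cn\qquad\text{and}\qquad\int_Dg\lambda\,\nabla_u\cI(g)\dd u\ge cn .
\]
\end{lemma}

\begin{proof}
Write $\cI=\cI(g)$. Let $\bX'$ be the Gibbs process on the $3R$-neighborhood of $W$ with conditional intensity $\lambda e^{g/K}$, which is at most $e\bar\lambda$. Let $\Pi$ be a Poisson process of intensity $e\bar\lambda$. Let $k_u$ be the number of points in $B(u,2R)$. Both $g(u,\cdot)$ and $\nabla_u\cI$ depend only on the points in this ball, and both are bounded by $C(1+k_u)^C$.

\emph{Step 1: comparison with $\Pi$.} On $B(u,2R)$, the laws of $\bX$ and $\bX'$ have densities at least $c\exp\{-C(1+k_u)^C\}$ with respect to the law of $\Pi$. Indeed, $B(u,3R)$ is empty with probability at least $c$. Points can then be inserted one at a time by the GNZ formula, and the logarithm of the conditional intensity is polynomially bounded. The same lower bound holds conditionally on the configuration outside any bounded set containing $B(u,3R)$.

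Let $F_u$ be $\one_D(u)g(u,\cdot)$ or $\nabla_u\cI$, and suppose that
\begin{equation}\label{eq:avg}
\int_W\EE|F_u(\Pi)|\dd u\ge cn .
\end{equation}
The moments of $k_u$ under $\Pi$ are bounded. So there are $\epsilon>0$ and a set $W'\subseteq W$ of volume at least $\epsilon n$ such that, for $u\in W'$, the event $\{|F_u|\ge\epsilon,\ k_u\le1/\epsilon\}$ has probability at least $\epsilon$ under $\Pi$. This event then has probability at least $c$ for $\bX$ and for $\bX'$, also under the conditioning above. On it, $\lambda\ge c$.

\emph{Step 2: both choices of $F_u$ satisfy \eqref{eq:avg}.} If $g=\bm_1^\top\bz_0+\bm_2^\top\bs$, then
\[
\EE g(u,\Pi)^2=\{\bm_1^\top\bz_0(u)+\bm_2^\top\EE\bs(0,\Pi)\}^2+\bm_2^\top\mathrm{Var}\{\bs(0,\Pi)\}\bm_2 .
\]
Non-singularity of this variance does not depend on the intensity of $\Pi$. The average over $D$ of the first term is at least $c$ when $\|\bm_2\|$ is small, and otherwise the second term is at least $c$. Since fourth moments are bounded, \eqref{eq:avg} holds for $g$. It is trivial when $g=\pm1$.

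By the GNZ formula and Step 1,
\[
\EE\,\cI(\bX)=0,\qquad\EE\,\cI(\bX')=\EE\int_D\{g(e^{g/K}-1)\lambda\}(u,\bX')\dd u\ge cn,
\]
because the integrand is non-negative. Let $\mathbf Y$ be $\bX$ or $\bX'$. Insert its points in the order of independent uniform times in $[0,1]$, and let $\mathbf Y_y$ consist of the points inserted before time $y$. The GNZ formula gives
\[
|\EE\,\cI(\mathbf Y)-\cI(\emptyset)|\le e\bar\lambda\int_0^1\!\!\int_W\EE|\nabla_u\cI(\mathbf Y_y)|\dd u\dd y\le C\int_W\EE|\nabla_u\cI(\Pi)|\dd u .
\]
For the last inequality, note that the $k$th order intensity of $\mathbf Y_y$ is at most $(e\bar\lambda)^k$. The same bound holds for its Janossy densities, so its density with respect to $\Pi$ on $B(u,2R)$ is bounded. Comparing the two choices of $\mathbf Y$ proves \eqref{eq:avg} for $\nabla_u\cI$.

\emph{Step 3: conditional variances.} Place in $D$ a grid of cubes $Q$ of large fixed side $l$, separated by corridors of width $2R$, and let $Q^\circ=Q\ominus3R$. The set $W\setminus\bigcup Q^\circ$ has volume at most $Cn/l$. Let $\cF$ be generated by the points outside the cubes. Given $\cF$, the configurations in the cubes are independent and \eqref{eq:dual} holds in each of them.

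Put $\cI_Q=\cI(g\one_Q)$. For $u\in Q^\circ$ we have $\nabla_u\cI_Q=\nabla_u\cI$. Let $Y_Q$ be the innovation of $\one_{Q^\circ}(u)\,\mathrm{sign}\,\nabla_u\cI(\bx)$. By \eqref{eq:diff}, $|\nabla_uY_Q|\le C(1+k_u)$. Hence \eqref{eq:dual} gives
\[
\EE(Y_Q^2\mid\cF)\le C|Q|,\qquad\EE(\cI_QY_Q\mid\cF)=\int_{Q^\circ}\EE(\lambda|\nabla_u\cI|\mid\cF)\dd u .
\]
By Steps 1 and 2, the sum over $Q$ of the last integrals is at least $cn$ when $l$ is large. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:blocks}
\sum_Q\EE(\cI_Q^2\mid\cF)\ge c_*n,
\end{equation}
where $c_*>0$ does not depend on $l$.

\emph{Step 4: concentration.} Let $V_Q=\int_{Q^\circ}g\lambda\nabla_u\cI\dd u$, which is a function of $\bX\cap Q$. Let $\Xi=\sum\nu_i^C$, where the sum is over the $O(n/l)$ cells within distance $2R$ of $W\setminus\bigcup Q^\circ$. Using \eqref{eq:dual} for the second inequality, we have
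\[
\Big|\int_Dg\lambda\nabla_u\cI\dd u-\sum_QV_Q\Big|\le C\Xi,\qquad\Big|\sum_Q\EE(V_Q-\cI_Q^2\mid\cF)\Big|\le C\,\EE(\Xi\mid\cF).
\]
By \eqref{eq:MZ} and Jensen's inequality, $\Xi$ and $\EE(\Xi\mid\cF)$ have $L^k$ norms at most $Cn/l+Cn^{3/4}$ for $k\le n^c$, with $C$ independent of $l$. We can therefore fix $l$ so that both right sides are at most $c_*n/4$ with probability at least $1-Ce^{-n^c}$. Applying \eqref{eq:MZ} conditionally on $\cF$ gives the same bound for $|\sum_Q\{V_Q-\EE(V_Q\mid\cF)\}|$. With \eqref{eq:blocks}, this proves the second claim.

For the first claim, the variables $\int_{Q^\circ}g^2\lambda\dd u$ are independent given $\cF$. By Steps 1 and 2 their conditional means sum to at least $cn$, and \eqref{eq:MZ} applies again.
\end{proof}

The matrices $\bH$ and $\bV$ are bounded on $\cG$. Applying Lemma~\ref{lem:nd} on a sufficiently fine finite net of the unit sphere, we get $\P(\mathcal D^c)\le Ce^{-n^c}$ once $K$ is enlarged. Theorem~\ref{thm:gen} then gives, for some $c_1>0$ and all $t\ge0$,
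\[
|\P(T_{\be}>t)-\bPhi(t)|\le Cn^{-1/2}(1+t^3)\bPhi(t)+Ce^{-n^{c_1}} .
\]
Applying this to $\be$ and $-\be$ proves (i). For $t\le|D|^{c_1/3}$, the last term is at most $Cn^{-1/2}\bPhi(t)$. This proves (ii).\qed

\section{Proof of Theorem~\ref{thm:high}}\label{app:high}

Write $x\lesssim y$ for $x\le CL^Cy$, and put $\delta_0=s\eta+(\eta\sqrt n)^{-1}$. Then
\begin{equation}\label{eq:d0}
n^{-1/4}\le\delta_0,\qquad s/\sqrt n\le\delta_0^2,\qquad s/(n\eta)\le\delta_0^3 .
\end{equation}
If $C_1$ is large, the assumption $\varepsilon\le1$ makes each of the finitely many quantities below that are $\lesssim\delta_0$ as small as required. It also makes $n$ large and $L$ smaller than a prescribed power of $n$. Define
\begin{gather*}
\cE_0=\cG\cap\Big\{\max_i\nu_i\le CL,\ \|\bU\|_\infty\le\tfrac12C_0\sqrt{nL}\Big\},\qquad\cE=\cE_0\cap\{\varrho<2\eta\},\\
\chi=\exp\{-10L(\varrho/\eta-1)_+\}.
\end{gather*}
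Poisson domination, \eqref{eq:G} and Lemma~\ref{lem:mom} give $\P(\cE_0^c)\le Ce^{-10L}$ for suitable $C$ and $C_0$. Hence $\EE(\chi\one_{\cE^c})\le Ce^{-10L}$, whatever the law of $\varrho$. On $\cE$ we have $\max_iB_i\lesssim1$, and there is a pair $(\bH^*,\bV^*)\in\mathcal M$ within $2\eta$ of $(\bH,\bV)$. Fix $j$.

\emph{Step 1: the program \eqref{eq:m}.} We have $\|\cdot\|_r\le\|\cdot\|_1\le e\|\cdot\|_r$. The gradient of $\frac12\|\bm\|_r^2$ has sup norm at most $\|\bm\|_r$. For $1<r\le2$, this function is $(r-1)$-strongly convex with respect to $\|\cdot\|_r$ (Ball, Carlen and Lieb, 1994). The first-order conditions therefore give, with $\bw=\bm_j(\bA')-\bm_j(\bA)$,
\begin{align}
\|\bA\bm_j(\bA)-\be_j\|_\infty&\le\eta\|\bm_j(\bA)\|_1,\label{eq:kkt}\\
\bw^\top\bA'\bw+\frac{\eta}{e^2\log p}\|\bw\|_1^2&\le|\bw^\top(\bA'-\bA)\bm_j(\bA)| .\label{eq:stab}
\end{align}

On $\cE$, let $\bm=\bm_j(\bH)$ and $\sigma^2=\bm^\top\bV\bm$. The vector $\bm^*=(\bH^*)^{-1}\be_j$ satisfies $\|\bm^*\|_1\le K$ and $\|\bH\bm^*-\be_j\|_\infty\le2K\eta$. Compare the objective at $\bm$ and at $\bm^*$, using the convexity of its quadratic part. This gives
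\[
\|\bm\|_r^2\le K^2+4K(\|\bm\|_1+K),
\]
so $\|\bm\|_1\le C$. By \eqref{eq:kkt}, $(\bH^*\bm)_j\ge1-C\eta$. Also $H^*_{jj}\le C$ on $\cE$. Hence
\[
C\ge\sigma^2\ge\frac{\bm^\top\bH^*\bm}{K}-C\eta\ge\frac{(\bH^*\bm)_j^2}{KH^*_{jj}}-C\eta\ge c .
\]

\emph{Step 2: the leading term is Gaussian.} Let $\ba=\bm/\sigma$ and $T^\circ=n^{-1/2}\ba^\top\bU$, so that $\ba^\top\bV\ba=1$. If $\bx$ and $\bx\cup u$ both belong to $\cE$, then \eqref{eq:stab} and Lemma~\ref{lem:calc} give $\|\nabla_u\bm\|_1\lesssim1/(\eta n)$, and hence $\|\nabla_u\ba\|_1\lesssim1/(\eta n)$. If at least one of them belongs to $\cE$, then $|\nabla_u\varrho|\le B_u/n\lesssim1/n$, so $|\nabla_u\log\chi|\lesssim1/(\eta n)$.

Thus (b) and (c) of Proposition~\ref{prop} hold with $\Lambda\lesssim1/\eta$. So does (a), since $\Lambda\|\bU\|_\infty/n\lesssim\delta_0$. Taking $t_0=3\sqrt L$, we obtain for all $t$ and both signs
\begin{equation}\label{eq:oracle}
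\big|\EE[\chi\one_{\cE}\{\one(\pm T^\circ>t)-\bPhi(t)\}]\big|\le CL^C\delta_0(1+|t|)^3\bPhi(|t|)+Ce^{-4L}.
\end{equation}

\emph{Step 3: the lasso.} This step is the standard deterministic argument, carried out on $\cE$. Suppose that $\|\bgamma\|_1\le1/Z$ and that the penalized criterion is at least as large at $\bbeta_0+\bgamma$ as at $\bbeta_0$. Since $|\bgamma^\top\bz|\le1$ and $\|\bU\|_\infty/n\le\tau/2$,
\[
\frac1{2e}\bgamma^\top\bH\bgamma+\frac\tau2\|\bgamma\|_1\le2\tau\sqrt s\,\|\bgamma\| .
\]
In particular $\|\bgamma\|_1\le4\sqrt s\|\bgamma\|$. The definition of $\mathcal M$ implies $\bH^*\succeq\bI/K$, so
\[
\bgamma^\top\bH\bgamma\ge(K^{-1}-32s\eta)\|\bgamma\|^2\ge c\|\bgamma\|^2 .
\]
It follows that
\begin{equation}\label{eq:lasso}
\|\bgamma\|_1\le Cs\tau\lesssim s/\sqrt n,\qquad\bgamma^\top\bH\bgamma\le Cs\tau^2\lesssim s/n .
\end{equation}
By \eqref{eq:d0}, $Cs\tau<1/Z$. The set of $\bgamma$ at which the criterion is at least its value at $\bbeta_0$ is convex and contains $0$, so \eqref{eq:lasso} holds on all of it. Thus a maximizer exists, and $\bgamma=\hat\bbeta-\bbeta_0$ satisfies \eqref{eq:lasso}.

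\emph{Step 4: replacing $\bbeta_0$ by $\hat\bbeta$.} Let $\bw=\hat\bm_j-\bm$. We have $\hat\bH\succeq\bH/e$ and $|\bm^\top\bz|\lesssim1$. By the Cauchy--Schwarz inequality,
\[
|\bw^\top(\hat\bH-\bH)\bm|=\Big|\frac1n\int_D(\bw^\top\bz)(\bm^\top\bz)(e^{\bgamma^\top\bz}-1)\lambda\dd u\Big|\lesssim(\bw^\top\bH\bw)^{1/2}(\bgamma^\top\bH\bgamma)^{1/2}.
\]
Insert this in \eqref{eq:stab}, and absorb the factor $(\bw^\top\bH\bw)^{1/2}$ into the first term on the left. This leaves $\|\bw\|_1^2\lesssim s/(n\eta)$, so $\|\bw\|_1\lesssim\delta_0$ by \eqref{eq:d0}. In particular $\|\hat\bm_j\|_1\le C$, and \eqref{eq:kkt} gives $\|\hat\bH\hat\bm_j-\be_j\|_\infty\le C\eta$.

Since $|ye^y-e^y+1|\le y^2$ for $|y|\le1$, we can write
\[
n^{-1}\bU(\hat\bbeta)=n^{-1}\bU-\hat\bH\bgamma+\mathbf R,\qquad\|\mathbf R\|_\infty\lesssim\bgamma^\top\bH\bgamma\lesssim s/n .
\]
Therefore
\[
\sqrt n(\tilde\beta_j-\beta_{0,j})=\frac{\bm^\top\bU}{\sqrt n}+\frac{\bw^\top\bU}{\sqrt n}+\sqrt n\,(\be_j-\hat\bH\hat\bm_j)^\top\bgamma+\sqrt n\,\hat\bm_j^\top\mathbf R .
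\]
The last three terms are $\lesssim\delta_0$, $\lesssim s\eta$ and $\lesssim s/\sqrt n$ in absolute value. By Lemma~\ref{lem:calc}, $|\hat\sigma_j^2-\sigma^2|\le C(\|\bw\|_1+\|\bgamma\|_1)\lesssim\delta_0$. Since $|T^\circ|\lesssim1$, we conclude that $|T_j-T^\circ|\lesssim\delta_0$ on $\cE$.

\emph{Step 5: conclusion.} We have $\chi\one_{\cE}=1$ on $\cE_0\cap\{\varrho\le\eta\}$. Hence $\EE(1-\chi\one_{\cE})\le\P(\varrho>\eta)+Ce^{-10L}$, and (i) follows from \eqref{eq:oracle} and Step 4.

Let $0\le t\le2\sqrt L$. A shift of $t$ of size $\lesssim\delta_0$ changes $\bPhi(t)$ by a relative amount $\lesssim\delta_0$. Moreover $(1+t)^3\lesssim1$ and $e^{-4L}\le C\delta_0\bPhi(t)$. So \eqref{eq:oracle} and Step 4 give (ii). Finally, $t_\alpha\le\sqrt{2L}$, and (iii) follows from (ii) by a union bound.\qed

\medskip
\emph{The example of Section~\ref{sec:high}.} Consider an off-diagonal entry of $n\bH$ or $n\bV$ that involves an added covariate. Condition on $\bX\in\cG$ and on the other covariates. The entry is then a linear form in independent signs. By \eqref{eq:diff} and \eqref{eq:reg}, the coefficient of the sign in cell $i$ is bounded by an envelope, which we may include in $B$. Hoeffding's inequality and a union bound show that, with probability tending to one, all these entries of $\bH$ and $\bV$ are at most $C\sqrt{L/n}$ in absolute value.

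Define $\bH^*$ and $\bV^*$ by setting these entries to zero. Both matrices are block diagonal, with one block of fixed size and all other blocks of size one. By Lemmas~\ref{lem:calc} and~\ref{lem:nd}, all blocks have eigenvalues in $[c,C]$, except with probability at most $Cpe^{-n^c}$. Hence $(\bH^*,\bV^*)\in\mathcal M$ for $K$ large enough.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ba, I. and Coeurjolly, J.-F. (2023). Inference for low- and high-dimensional inhomogeneous Gibbs point processes. \emph{Scand. J. Statist.} 50. arXiv:2003.09830.

Ball, K., Carlen, E. A. and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{J. Mach. Learn. Res.} 2.

Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138.

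Chen, L. H. Y., Fang, X. and Shao, Q.-M. (2013). From Stein identities to moderate deviations. \emph{Ann. Probab.} 41.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. \emph{Adv. Neural Inf. Process. Syst.} 35.

Coeurjolly, J.-F., Ba, I. and Choiruddin, A. (2023). Regularization techniques for inhomogeneous (spatial) point processes intensity and conditional intensity estimation. arXiv:2305.13470.

Coeurjolly, J.-F. and Lavancier, F. (2017). Parametric estimation of pairwise Gibbs point processes with infinite range interaction. \emph{Bernoulli} 23.

Coeurjolly, J.-F. and Rubak, E. (2013). Fast covariance estimation for innovations computed from a spatial Gibbs point process. \emph{Scand. J. Statist.} 40.

Comets, F. and Jan\v zura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. \emph{J. Appl. Probab.} 35.

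Deb, N. (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. Preprint.

Dereudre, D. (2019). Introduction to the theory of Gibbs point processes. In \emph{Stochastic Geometry}, Springer. arXiv:1701.08105.

Georgii, H.-O. and K\"uneth, T. (1997). Stochastic comparison of point random fields. \emph{J. Appl. Probab.} 34.

Hirsch, C., Otto, M. and Svane, A. M. (2023). Normal approximation for Gibbs processes via disagreement couplings. arXiv:2309.00394.

Hirsch, C., Otto, M. and Svane, A. M. (2026). Normal and Poisson approximation for Gibbs point processes with pair potentials. arXiv:2601.18695.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

Jensen, J. L. and K\"unsch, H. R. (1994). On asymptotic normality of pseudo likelihood estimates for pairwise interaction processes. \emph{Ann. Inst. Statist. Math.} 46.

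Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} 31.

Koltchinskii, V. (2009). Sparsity in penalized empirical risk minimization. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45.

Miles, J. and Bhattacharya, S. (2026). Inference in high-dimensional logistic regression under tensor network dependence. arXiv:2603.20082.

Ruelle, D. (1971). Existence of a phase transition in a continuous classical system. \emph{Phys. Rev. Lett.} 27.

Torrisi, G. L. (2017). Probability approximation of point processes with Papangelou conditional intensity. \emph{Bernoulli} 23.

van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42.

Xia, A. and Yukich, J. E. (2015). Normal approximation for statistics of Gibbsian input in geometric probability. \emph{Adv. in Appl. Probab.} 47. arXiv:1409.6380.

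Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. Ser. B} 76.

\endgroup
\end{document}
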